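# Reading Between the Dates

Claude

*Autonomous unpublished manuscript*

## Abstract

Authors leave out what they expect readers to infer, so a machine that learns from text may never see a commonsense rule at work. If the author is arbitrary, no amount of text about a fixed world need reveal what was left out.

We show that the dates on texts can replace the missing supervision. We assume that each attribute of the world is reweighted by its own independent, unobserved Brownian motion, and that all other change, including change in the author's habits, is gradual. The author must be truthful and must mention each attribute with non-negligible probability in every event. She must also meet a quantitative non-degeneracy condition, which a small random perturbation of any truthful author ensures with high probability. The world and the author are otherwise arbitrary and unknown. No two facts need ever be stated together.

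Under these assumptions, a polynomial-time algorithm that samples texts by date approximates the joint distribution of a text and any hidden fact by a signed combination of the text distributions at different dates. Every supervised statistical-query algorithm for predicting a hidden fact can therefore be run without labels. The main step is a least-trace principle, by which truthfulness removes the rotational ambiguity that Gaussian fluctuations leave behind.

## 1 Introduction

Can a machine learn, from text alone, what text leaves unsaid? Michael [2009] made this question precise by treating a text as a partial record of a hidden event, produced by an arbitrary author. A reader is judged against the event itself. His guarantee rests on consistency: a rule that texts contradict with probability at most $\eta\varepsilon$ is wrong with probability at most $\varepsilon$, where $\eta$ measures how readily the author exposes errors.

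The example that motivates his paper shows the limit of this guarantee. An author who mentions a barbecue may, for that very reason, say nothing about the weather. If she never mentions both, then no rule that predicts one from the other is ever contradicted, and the guarantee is empty. Selective reporting of this kind is widespread [Gordon and Van Durme, 2013]. Later guarantees in this line also need the knowledge to be witnessed, or its violations to be exposed [Juba, 2013; Ge and Juba, 2026].

Another approach is to posit how authors choose their words. Sorower *et al.* [2011] fit an explicit model of which facts get mentioned. Merrill *et al.* [2022] extract entailment from an ideal language model of speakers who trade information against cost, although real authors appear to depart from that model [Merrill *et al.*, 2024]. Cheng and Cotterell [2026] study general limits on recovering meaning from form.

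We keep the author nonparametric and use the fact that the world changes. When barbecues become more common, so do sunny days, and the two phrases rise together even if they never share a text. Turning this into a guarantee meets three obstacles. The changes are unobserved, all attributes change at once, and the author's selection distorts every frequency that can be measured.

We overcome these obstacles for independent Brownian fluctuations and truthful authors who meet two conditions stated in Section 2. Theorem 3.1 recovers, in polynomial time, the joint distribution of the text and each hidden fact. To our knowledge, it is the first such guarantee that needs no labels, no observed instrument, no parametric form for the author, and no co-occurrence of premises with conclusions.

Variation across environments has been used for identification before. Shadow-variable methods for nonignorable missing data use an observed auxiliary variable and a completeness condition [d'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2016]. Time-contrastive learning assumes that the observation is an invertible function of the hidden state [Hyvärinen and Morioka, 2016], whereas a text discards most of its event. Arora *et al.* [2016] explain word vectors by a random walk, with a log-linear model of word choice. Closest to our Section 4 is the work of Singer and Coifman [2008], who use short-time covariances of a hidden diffusion to undo an unknown nonlinear map. Such covariances do not tell which direction belongs to which attribute. The new idea, in Section 5, is that truthfulness settles this through a convex program.

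## 2 Text as Appearance of a Changing Reality

An ***event*** is a vector $x\in\{0,1\}^n$ of attribute values, drawn from an arbitrary distribution $\mathcal D$. An author is a stochastic map $\mathtt{sense}$ from events to ***texts*** $t\in\{0,1,*\}^n$, where $*$ marks an omitted attribute. Authors are truthful throughout: $t_i\in\{x_i,*\}$. Let $J$ be the joint distribution of $(x,t)$. Probabilities and moments refer to $J$ unless stated otherwise.

A knowledge base maps each text to a string in $\{0,1,*\}^n$, by any number of layers of rules. Following Michael [2009], it is $(1-\varepsilon)$-***sound*** for a set of target attributes if it gives some target a wrong value with probability at most $\varepsilon$. It is $(1-\omega)$-***complete*** if it leaves some target without a value with probability at most $\omega$.

We regard $J$ as the state of affairs at date $0$, and let it evolve.

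**Definition 1 (Archive)** *An **archive** with parameter $N$ supplies, for any requested date $\tau\in[0,1]$, independent texts from the text marginal $P_\tau$ of*

$$J_\tau(x,t)\ \propto\ J(x,t)\,\exp\Big(\sum_{i=1}^n\sigma_iB_i(\tau)\,x_i+U_\tau(x,t)\Big).$$

*The **fluctuations** $B_1,\dots,B_n$ are independent standard Brownian motions, drawn once, and $\sigma_i\in[1/N,N]$. The **trend** $U$ is arbitrary, subject to $U_0=0$ and $|U_\tau(x,t)-U_{\tau'}(x,t)|\le N|\tau-\tau'|$.*

The fluctuations make individual attributes more or less prevalent. They act on the world and leave the author unchanged. The trend may alter both the world and the author, at a bounded rate. The learner knows none of $J$, $B$, $\sigma$ and $U$.

The learner tracks ***features*** $f=(f_1,\dots,f_d)$, which are efficiently computable functions from texts to $[0,1]$. They include the $2n$ indicators $f_{iv}=\mathbf 1[t_i=v]$, for $v\in\{0,1\}$, and need include nothing else.

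**Definition 2 (Conditions on the Author)** *The author is $\kappa$-**forthcoming** if $\Pr[t_i\ne *\mid x]\ge\kappa$ for every $i$ and every event $x$ of positive probability. She is $\lambda$-**responsive** if, for every unit vector $u\in\mathbb R^n$,*

$$\|\operatorname{Cov}(f(t),\,u\cdot x)\|\ \ge\ \lambda\operatorname{Var}(u\cdot x).$$

The first condition concerns one attribute at a time. It allows the author to omit the weather from every text that mentions a barbecue. The second says that a linear statistic of the event that varies must leave some trace in the features. It allows constant attributes, synonyms and other exact dependencies. Section 6 examines both conditions.

From now on $N\ge\max\{d,1/\kappa,1/\lambda\}$, so also $N\ge 2n$. The letter $C$ denotes a fixed power of $N$, which may change between occurrences. "Polynomial" means polynomial in $N$ and in the inverses of the accuracy and confidence parameters. Norms are Euclidean or operator norms unless marked otherwise.

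## 3 A Substitute for Supervision

A supervised learner sees each text together with the true value of a target attribute. Our main result reconstructs the distribution of such examples.

**Theorem 3.1 (Hidden Facts from Dated Text)** *There is a polynomial-time algorithm with the following property. Suppose it is given $N$, the features, $\varepsilon,\beta\in(0,1)$, and an archive for any $\mathcal D$ and any truthful, $\kappa$-forthcoming, $\lambda$-responsive author. It returns dates $0=\tau_0,\dots,\tau_m$ and real weights $w_{ik}$, with $\sum_k|w_{ik}|\le\Omega$ for a polynomial $\Omega$. With probability at least $1-\beta$ over the fluctuations and the sampled texts, every attribute $i$ satisfies*

$$\sum_t\Big|\,J(t,\ x_i=1)-\sum_{k=0}^m w_{ik}P_{\tau_k}(t)\Big|\ \le\ \varepsilon .$$

The sum ranges over all texts, including those that omit $x_i$. The weights are computed once and serve for every later task.

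**Corollary 3.2 (Autodidactic Reading)** *Under the assumptions of Theorem 3.1, each of the following can be achieved with probability at least $1-\beta$.*

*(i) Any algorithm that makes polynomially many statistical queries [Kearns, 1998], of inverse-polynomial tolerance, to the labelled distribution of $(t,x_i)$ can be simulated with polynomial overhead.*

*(ii) Let $\mathcal K$ be a finite class of knowledge bases. Suppose that one of them is $(1-\omega)$-complete and gets at most $\varepsilon_0$ targets wrong in expectation. Given $\varepsilon_0$, a polynomial number of texts, times $\log(2|\mathcal K|)$, suffices to select a member that is $(1-\varepsilon_0-\varepsilon)$-sound and $(1-\omega-\varepsilon)$-complete.*

*(iii) Given distributions $Q_k$ with $\|Q_k-P_{\tau_k}\|_1\le\delta$, let $\hat\mu_i(t)$ be $\sum_kw_{ik}Q_k(t)/Q_0(t)$, clipped to $[0,1]$, and arbitrary if $Q_0(t)=0$. Then*

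$$\mathbb E\,\big|\hat\mu_i(t)-\Pr[x_i=1\mid t]\big|\le\varepsilon+(\Omega+2)\delta .$$

**Proof:** A bounded function of $(t,x_i)$ has the form $q(t)+x_iq'(t)$. By Theorem 3.1, its mean is approximated by a combination of means under the $P_{\tau_k}$, with polynomially bounded coefficients. Estimating these from fresh texts proves (i).

For (ii), the expected number of wrong targets is a sum of at most $n$ such means, and incompleteness is a mean under $P_0$. Apply the theorem with accuracy $\varepsilon/(8n)$. By Hoeffding's inequality and a union bound, we can estimate both quantities within $\varepsilon/2$ for every member of $\mathcal K$. Among members with estimated error at most $\varepsilon_0+\varepsilon/2$, select one with the least estimated incompleteness.

For (iii), put $\mu(t)=\Pr[x_i=1\mid t]$. Pointwise,

$$Q_0|\hat\mu_i-\mu|\le\Big|\sum_kw_{ik}Q_k-\mu P_0\Big|+|P_0-Q_0|.$$

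Sum over $t$. Replacing $Q_0$ by $P_0$ on the left costs a further $\delta$. □

Part (ii) places no limit on the number of layers, although the selection may require exhaustive search. Part (iii) turns a sufficiently accurate language model, conditioned on the date, into a nearly Bayes-optimal reader.

## 4 Learning How Text Responds to Reality

Put $z=(\sigma_1x_1,\dots,\sigma_nx_n)$, $\bar z=z-\mathbb Ez$ and $\Sigma=\mathbb E[\bar z\bar z^\top]$. For a function $q$ of the text with $|q|\le1$, let $F_q(\tau,h)$ be its mean under the distribution proportional to $J\exp(h\cdot z+U_\tau)$. Sampling the archive at date $\tau$ estimates $F_q(\tau,B(\tau))$.

Derivatives will always be taken with respect to $h$. Those of $F_q$ are joint cumulants of $q$ and $z$. At $(\tau,h)=(0,0)$, the value, gradient and Hessian are

$$p_q=\mathbb E q,\qquad g_q=\mathbb E[q\bar z],\qquad H_q=\mathbb E[q\,\bar z\bar z^\top]-p_q\Sigma. \tag{1}$$

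We use the subscript $a$ for $q=f_a$, and let $G$ be the $d\times n$ matrix with rows $g_a^\top$.

Call $\varphi(\tau,h)$ ***regular*** if $\|\nabla\varphi\|,\|\nabla^2\varphi\|\le C$ everywhere, and $\varphi$ and $\nabla\varphi$ are $C$-Lipschitz in $\tau$. Cumulants of fixed order of our bounded variables are at most $C$. Changing the date by $s$ changes each probability by a factor between $e^{-2Ns}$ and $e^{2Ns}$, so these cumulants are also $C$-Lipschitz in $\tau$. Hence every $F_q$ is regular, and so is

$$K_{ab}=\nabla F_a\cdot\nabla F_b .$$

Although $B$ is hidden, inner products of gradients are observable. We use a uniform version of the standard realized-covariation estimate [Barndorff-Nielsen and Shephard, 2004]. Fix $m\ge2$ and a date $s\le1-1/m$, and let $s_k=s+k/m^2$ for $0\le k\le m$. A ***reading*** of $\varphi$ is any sequence with $|\varphi_k-\varphi(s_k,B(s_k))|\le m^{-2}$.

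**Lemma 4.1 (Covariation)** *There is a random variable $Z$, depending only on $B$, with $\mathbb EZ\le C/\sqrt m$, such that all readings of all regular $\varphi,\psi$ satisfy*

$$\Big|\,m\sum_{k=1}^m(\varphi_k-\varphi_{k-1})(\psi_k-\psi_{k-1})-(\nabla\varphi\cdot\nabla\psi)(s,B(s))\Big|\le Z .$$

**Proof:** Let $\Delta_k=B(s_k)-B(s_{k-1})$. By Taylor's theorem and regularity, $\varphi_k-\varphi_{k-1}$ differs from $\nabla\varphi(s,B(s))\cdot\Delta_k$ by at most

$$r_k=C\Big(m^{-2}+\|\Delta_k\|^2+\big(\|B(s_{k-1})-B(s)\|+m^{-1}\big)\|\Delta_k\|\Big).$$

The same holds for $\psi$. We may therefore take

$$Z=C\Big\|m\sum_k\Delta_k\Delta_k^\top-I\Big\|+Cm\sum_k\big(r_k\|\Delta_k\|+r_k^2\big).$$

The vectors $m\Delta_k$ are independent standard Gaussians, so the first term has mean at most $C/\sqrt m$. Moreover $\mathbb E\|\Delta_k\|^2=n/m^2$ and $\mathbb Er_k^2\le C/m^3$. By Cauchy–Schwarz, the second term has mean at most $Cm^2(m^{-5/2}+m^{-3})\le C/\sqrt m$. □

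Applied once, the lemma measures how frequencies move together. Applied again, it measures how that co-movement itself moves, and this reveals the Hessians.

**Lemma 4.2 (Derivatives up to Rotation)** *For $\gamma,\beta\in(0,1)$, one can compute in polynomial time estimates $\hat p_a\in[0,1]$, $\hat g_a$ and symmetric $\hat H_a$, and a matrix $\hat R$ of polynomial norm, with the following property. With probability at least $1-\beta$, there is an orthogonal matrix $O$ such that, after $z$ is replaced by $O^\top z$ in (1), all estimates are within $\gamma$ of their targets and*

$$\mathbb E\|\bar z-\hat RG\bar z\|\le\gamma. \tag{2}$$

**Proof:** We first estimate, to any inverse-polynomial accuracy $\delta$, the values at $(0,0)$ of $F_a$, of $K_{ab}$, and of

$$T_{ab,c}=\nabla K_{ab}\cdot\nabla F_c .$$

Take $m_1\ge(C/(\delta\beta))^2$. By Lemma 4.1 and Markov's inequality, readings of $K_{ab}$ and $F_c$ with $s=0$ and $m=m_1$ give every $T_{ab,c}$ within $\delta$, except with probability $\beta/3$.

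To obtain the readings of $K_{ab}$, apply Lemma 4.1 to $F_a$ and $F_b$, starting at each of the $m_1+1$ dates required, with $m_2\ge(Cm_1^3/\beta)^2$ steps. All the results are within $m_1^{-2}$ of their targets, except with probability $\beta/3$. Finally, all readings of the $F_a$ are empirical means of polynomially many texts. By Hoeffding's inequality they are valid, except with probability $\beta/3$. Assume that none of these failures occurs.

Let $K=GG^\top$ and $W_a=GH_aG^\top$. The product rule gives $T_{ab,c}=W_a[b,c]+W_b[a,c]$. Therefore

$$W_a[b,c]=\tfrac12\big(T_{ab,c}+T_{ac,b}-T_{bc,a}\big),$$

which is the classical expression of a Hessian through iterated inner products of gradients [Bakry *et al.*, 2014]. We thus have symmetric estimates $\hat K$ and $\hat W_a$ with error at most $C\delta$.

Let $\hat G\hat G^\top$, with $\hat G\in\mathbb R^{d\times n}$, be a closest positive semidefinite matrix of rank at most $n$ to $\hat K$, in Frobenius norm. It is within $C\delta$ of $K$. Writing $\|\cdot\|_*$ for the trace norm,

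$$\begin{aligned}\min_O\|\hat G-GO\|_F^2&=\|\hat G\|_F^2+\|G\|_F^2-2\|G^\top\hat G\|_*\\&\le\big\|(\hat G\hat G^\top)^{1/2}-K^{1/2}\big\|_F^2\ \le\ \|\hat G\hat G^\top-K\|_*\ \le\ C\delta .\end{aligned}$$

The first inequality holds because $G^\top\hat G$ has the same nonzero singular values as $K^{1/2}(\hat G\hat G^\top)^{1/2}$. The second is the inequality $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_*$ for positive semidefinite matrices [Powers and Størmer, 1970].

Replace $z$ by $O^\top z$ for a minimizing $O$. This leaves $K$ and $W_a$ unchanged, and now $\|\hat G-G\|\le C\sqrt\delta$. Take the rows of $\hat G$ as the $\hat g_a$.

For $\rho\in(0,1)$, set

$$R=(G^\top G+\rho I)^{-1}G^\top,\qquad\Pi=RG,$$

and define $\hat R$ from $\hat G$ in the same way. Both $R$ and $\hat R$ have norm at most $C/\rho$, and $\|\hat R-R\|\le C\sqrt\delta/\rho^2$.

Let $u_j$ be orthonormal eigenvectors of $G^\top G$, and let $\ell_j=\|Gu_j\|$. Responsiveness and the bounds on the $\sigma_i$ give $\operatorname{Var}(u_j\cdot z)\le C\ell_j$. Hence

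$$\mathbb E\|(I-\Pi)\bar z\|^2=\sum_j\Big(\frac{\rho}{\ell_j^2+\rho}\Big)^2\operatorname{Var}(u_j\cdot z)\le C\sum_j\frac{\rho\,\ell_j}{\ell_j^2+\rho}\le C\sqrt\rho .$$

Since $H_a=\mathbb E[(f_a-p_a)\bar z\bar z^\top]$, it follows that $H_a$ is within $C\rho^{1/4}$ of $\Pi H_a\Pi=RW_aR^\top$.

Put $\hat H_a=\hat R\hat W_a\hat R^\top$. Its error is at most $C\rho^{1/4}+C\sqrt\delta/\rho^3$, and the same bound holds for the left side of (2). Choose $\rho=(\gamma/C)^4$ and $\delta=\rho^8$. □

## 5 Which Direction Is Which Attribute?

We now work in the rotated coordinates of Lemma 4.2. They have an unknown orthonormal basis $o_1,\dots,o_n$ with

$$o_i\cdot z=\sigma_ix_i .$$

The distribution of the fluctuations is invariant under rotation, so it does not single out this basis.

Nor do the gradients suffice. Take two independent fair bits, with $\sigma_1=\sigma_2=1$. An author states $x_1$ alone with probability $3/4$ when the bits agree, and with probability $1/4$ when they differ. Otherwise she states $x_2$ alone. Her four texts are equally likely, with gradients $\pm(2,1)/16$ and $\pm(-1,2)/16$. If $3/4$ and $1/4$ are exchanged, the gradients become $\pm(2,-1)/16$ and $\pm(1,2)/16$. All frequencies and inner products are unchanged, yet the best guess of the omitted bit is reversed.

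The Hessians contain what is missing. Among texts that state $x_i=v$, the event does not vary in the direction $o_i$. By (1), however, we can measure second moments only relative to the unknown matrix $\Sigma$. We show that $\Sigma$ is the matrix of least trace that makes all these second moments feasible.

For a stated fact $a=(i,v)$ and a symmetric $n\times n$ matrix $Y$, define

$$M_a(Y)=\begin{pmatrix}p_a&g_a^\top\\ g_a&H_a+p_aY\end{pmatrix}.$$

Write $y=(1,\bar z)\in\mathbb R^{n+1}$. Then (1) gives

$$M_a(\Sigma)=\mathbb E[f_a\,yy^\top]\succeq0. \tag{3}$$

Let $\hat M_a(Y)$ be formed from the estimates of Lemma 4.2. Run that lemma accurately enough that (2) holds and $\|\hat M_a(Y)-M_a(Y)\|\le\gamma$ whenever $\|Y\|\le N^3$, where $\gamma\le1$. Consider the semidefinite program

$$\text{minimize }\operatorname{tr}Y\quad\text{subject to}\quad\|Y\|\le N^3,\qquad\hat M_{iv}(Y)+2\gamma I\succeq0\ \text{ for all }i,v. \tag{4}$$

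It has the form of the dual program for optimal quantum hypothesis testing [Yuen *et al.*, 1975]. Since $\|\Sigma\|\le nN^2/4$, its feasible set contains the ball of radius $\gamma$ about $\Sigma$. The ellipsoid method [Grötschel *et al.*, 1988] therefore finds, in polynomial time, a feasible $\hat Y$ with $\operatorname{tr}\hat Y\le\operatorname{tr}\Sigma+\gamma$.

**Lemma 5.1 (Least-Trace Principle)** *Every such $\hat Y$ satisfies $\|\hat Y-\Sigma\|\le C\sqrt\gamma$.*

**Proof:** Let $\Delta=\hat Y-\Sigma$, and fix $i$. The author is forthcoming, so some $a=(i,v)$ has $p_a\ge\kappa/2$. Put

$$k=\big(\sigma_i(\mathbb Ex_i-v),\ o_i\big),\qquad\text{so that}\qquad k\cdot y=\sigma_i(x_i-v).$$

By truthfulness, $k\cdot y=0$ whenever $f_a=1$. Thus (3) gives $M_a(\Sigma)k=0$.

The matrix $A=M_a(\hat Y)+3\gamma I$ is positive semidefinite by feasibility, and

$$Ak=p_a\,(0,\Delta o_i)+3\gamma k,\qquad k^\top Ak=p_a\,o_i^\top\Delta o_i+3\gamma\|k\|^2. \tag{5}$$

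It follows that $o_i^\top\Delta o_i\ge-C\gamma$ for every $i$. The $o_i$ form an orthonormal basis, so

$$\sum_io_i^\top\Delta o_i=\operatorname{tr}\Delta\le\gamma .$$

Each term is therefore at most $C\gamma$, and (5) gives $k^\top Ak\le C\gamma$. Since $A\succeq0$, we have

$$\|Ak\|^2\le\|A\|\,k^\top Ak\le C\gamma .$$

The first identity in (5) now gives $\|\Delta o_i\|\le C\sqrt\gamma$. This holds for every vector of an orthonormal basis, which proves the claim. □

This is where independence of the fluctuations is used. It makes the attribute directions orthogonal, so the trace adds up their contributions without our knowing the directions.

With $\Sigma$ in hand, we can regress the stated values on the hidden vector $y$, although we never observe $y$.

**Lemma 5.2 (Regression on the Hidden Event)** *For each $i$, one can compute in polynomial time a vector $\theta\in\mathbb R^{n+1}$ with $\|\theta\|\le2N$ and $\mathbb E(\theta\cdot y-x_i)^2\le C\sqrt\gamma$.*

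**Proof:** Let $e_0=(1,0,\dots,0)$ and

$$L(\theta)=\sum_{v\in\{0,1\}}(\theta-ve_0)^\top M_{iv}(\Sigma)\,(\theta-ve_0).$$

By (3) and truthfulness, and because the author is forthcoming,

$$L(\theta)=\mathbb E\big[\mathbf 1[t_i\ne*]\,(\theta\cdot y-x_i)^2\big]\ \ge\ \kappa\,\mathbb E(\theta\cdot y-x_i)^2 .$$

The vector $(\mathbb Ex_i,\,o_i/\sigma_i)$ has norm at most $2N$, and $L$ vanishes there.

Replace $M_{iv}(\Sigma)$ in the definition of $L$ by $\hat M_{iv}(\hat Y)+2\gamma I$. The resulting function is known, and it is convex by (4). By Lemma 5.1, it is within $C\sqrt\gamma$ of $L$ on the ball of radius $2N$. Minimizing it over that ball, to accuracy $\gamma$, gives $L(\theta)\le C\sqrt\gamma$. □

**Proof of Theorem 3.1:** Apply Lemma 4.2 with failure probability $\beta/3$, and solve (4). For attribute $i$, let $\theta=(\theta_0,u)$ be given by Lemma 5.2, and put $\alpha=\hat R^\top u$. By Lemma 5.2 and (2),

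$$\mathbb E\,\big|x_i-\theta_0-\alpha\cdot G\bar z\big|\le C\gamma^{1/4}.$$

Choose $\gamma$ so that the right side is at most $\varepsilon/2$. Every $q$ with $|q|\le1$ then satisfies

$$\Big|\mathbb E[q\,x_i]-\theta_0p_q-\sum_a\alpha_a\,(g_a\cdot g_q)\Big|\le\varepsilon/2. \tag{6}$$

The inner products $g_a\cdot g_q$ do not depend on the rotation, and Lemma 4.1 applies to them. Take $s=0$ and $\tau_k=k/m^2$. The vectors $\alpha$ have polynomial norm, so a polynomial $m$ ensures that $\|\alpha\|_1Z\le\varepsilon/2$ for all $i$, except with probability $\beta/3$. Obtain readings $\varphi_k\in\mathbb R^d$ of all the features at these dates, with failure probability $\beta/3$. Define the weights by collecting coefficients in

$$\sum_kw_{ik}P_{\tau_k}=\theta_0P_0+m\sum_{k=1}^m\big(\alpha\cdot(\varphi_k-\varphi_{k-1})\big)\big(P_{\tau_k}-P_{\tau_{k-1}}\big).$$

Their absolute sum is polynomially bounded.

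For any $q$, its exact means under the $P_{\tau_k}$ are a reading of $F_q$. Lemma 4.1 holds for all regular functions at once. Together with (6), it gives

$$\Big|\mathbb E[q\,x_i]-\sum_kw_{ik}\sum_tP_{\tau_k}(t)\,q(t)\Big|\le\varepsilon$$

simultaneously for all $q$ with $|q|\le1$. Take $q(t)$ to be the sign of $J(t,x_i=1)-\sum_kw_{ik}P_{\tau_k}(t)$. □

## 6 The Role of the Assumptions

We first show that responsiveness is common, even when the only features are the $2n$ stated facts.

**Theorem 6.1 (Responsive Authors)** *Let the features be the indicators $f_{iv}$.*

*(i) If the author is $\kappa$-forthcoming and $\Pr[t_i\ne*\mid x]$ depends only on $x_i$, for each $i$, then she is $\kappa$-responsive. The dependence among her mentions may be arbitrary.*

*(ii) If $\mathcal D$ has full support and the author is $\kappa$-forthcoming for some $\kappa>0$, then for almost every $h\in\mathbb R^n$ she is $\lambda$-responsive, for some $\lambda>0$, under the distribution proportional to $\mathcal D(x)e^{h\cdot x}$.*

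*(iii) Fix any $\mathcal D$, any truthful author, and $\zeta\in(0,1)$. Draw vectors $\xi_1,\dots,\xi_n$ independently and uniformly from $[-1,1]^n$. Perturb the author so that, with probability $\zeta$, she instead picks a uniform attribute $i$, states it alone with probability*

$$\frac12+\frac{(2x_i-1)\,\xi_i\cdot x}{4n},$$

*and otherwise says nothing. The perturbed author is $\zeta/(4n)$-forthcoming. With probability at least $1-\beta$, she is $\zeta\beta/(6n^4)$-responsive.*

**Proof:** Let $S=\operatorname{Cov}(x)$. For a unit vector $u$ we have $\|Su\|\ge\operatorname{Var}(u\cdot x)$.

(i) Here $\operatorname{Cov}(f_{i1},u\cdot x)$ equals $(Su)_i$ times a number that is at least $\kappa$.

(ii) Consider the matrix whose $i$-th row is $\mathbb E[x\mid t_i=1]-\mathbb E[x\mid t_i=0]$, computed under the reweighted distribution. It is analytic in $h$, and tends to the identity along $h=-r(1,\dots,1)$ as $r\to\infty$. It is therefore invertible for almost every $h$. Its rows are linear combinations of the vectors $\operatorname{Cov}(f_{iv},x)$, so these vectors span $\mathbb R^n$. Compactness of the unit sphere gives $\lambda>0$.

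(iii) The displayed probability lies in $[1/4,3/4]$, which gives the first claim. Let $s_i=f_{i1}-f_{i0}$, let $\Xi$ have rows $\xi_i$, and put $c=\zeta/(4n^2)$. Then $\mathbb E[s_i\mid x]$ is $c\,\xi_i\cdot x$ plus a function that does not depend on $\Xi$. A covariance with $u\cdot x$ vanishes when $Su=0$. Hence

$$\operatorname{Cov}(s,x)=c\,(A+\Xi)S$$

for some matrix $A$ that does not depend on $\Xi$.

We bound the least singular value of $A+\Xi$ by the usual row-distance argument, as in smoothed analysis [Sankar *et al.*, 2006]. A unit vector orthogonal to all rows but one has a coordinate of magnitude at least $n^{-1/2}$. So the remaining row is within $r$ of the span of the others with probability at most $r\sqrt n$. Take $r=\beta n^{-3/2}$. With probability at least $1-\beta$, all $n$ distances exceed $r$, and then the least singular value is at least $r/\sqrt n=\beta/n^2$. Finally, $\|\operatorname{Cov}(s,u\cdot x)\|\le\sqrt2\,\|\operatorname{Cov}(f,u\cdot x)\|$. □

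Three of the other assumptions cannot simply be dropped, whatever the amount of data or computation.

**Theorem 6.2 (Indistinguishable Realities)** *In each of the following cases there are two settings with identically distributed archives, in which a set of texts of probability $1/4$ entails opposite values of an omitted attribute:*

*(i) there are no fluctuations;*

*(ii) the trend may be as rough as a Brownian path;*

*(iii) the author need not be forthcoming.*

*In each case all the other assumptions hold, with constant parameters.*

**Proof:** (i) Let $x_1$ be a fair bit. Let $x_2=x_1$ in one setting and $x_2=1-x_1$ in the other. The author states one attribute, chosen by a fair coin, and there is no trend. She is $1/2$-forthcoming, and $1/2$-responsive by Theorem 6.1. The four texts are equally likely in both settings, but the text "$x_1=1$" entails opposite values of $x_2$.

(ii) Use the same settings, with $U_\tau=-\sum_i\sigma_iB_i(\tau)x_i$.

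(iii) Take three independent fair bits, with all $\sigma_i=1$ and no trend. If $x_1=x_2$, the author states these two attributes. If $(x_1,x_2)=(1,0)$, she states $x_3$ alone. If $(x_1,x_2)=(0,1)$, she says nothing. A second author exchanges the last two cases.

The gradients of the stated facts point along $(1,1,0)$, $(1,-1,1)$ and $(1,-1,-1)$, up to sign, so both authors are responsive. Exchanging $B_1$ and $B_2$ turns one archive into the other. A text that states only $x_3$ entails $x_1=1$ for the first author and $x_1=0$ for the second. □

## 7 Conclusions

An author who never states a conclusion beside its premises defeats any method that checks rules against individual texts. We have shown that she can still be read when the attributes of the world fluctuate independently and her own habits change gradually, provided that she is truthful, forthcoming and responsive. Dated text then supports, at polynomial cost, any statistical query that a supervised learner could ask about a text and a hidden fact.

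The result has limits. The polynomial is of high degree, and the archive must supply many texts at finely spaced dates. We do not know whether a polynomial bound survives when the fluctuations have an arbitrary unknown correlation, or when the responsiveness condition is removed. Authors who make false statements at a constant rate also remain to be treated, since the least-trace principle relies on a stated fact fixing the value of its attribute.

## References

[Arora *et al.*, 2016] S. Arora, Y. Li, Y. Liang, T. Ma, and A. Risteski. A Latent Variable Model Approach to PMI-based Word Embeddings. *TACL*, 4:385–399, 2016.

[Bakry *et al.*, 2014] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[Barndorff-Nielsen and Shephard, 2004] O. E. Barndorff-Nielsen and N. Shephard. Econometric Analysis of Realized Covariation. *Econometrica*, 72(3):885–925, 2004.

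[Cheng and Cotterell, 2026] E. Cheng and R. Cotterell. A Formal Limitation on Learning Human Language From Textual Corpora. arXiv:2608.28560, 2026.

[d'Haultfœuille, 2010] X. d'Haultfœuille. A New Instrumental Method for Dealing with Endogenous Selection. *Journal of Econometrics*, 154(1):1–15, 2010.

[Ge and Juba, 2026] L. Ge and B. Juba. Query-Driven Learning for Lifted Reasoning. arXiv:2610.34747, 2026.

[Gordon and Van Durme, 2013] J. Gordon and B. Van Durme. Reporting Bias and Knowledge Acquisition. In *AKBC'13*, 2013.

[Grötschel *et al.*, 1988] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Hyvärinen and Morioka, 2016] A. Hyvärinen and H. Morioka. Unsupervised Feature Extraction by Time-Contrastive Learning and Nonlinear ICA. In *NIPS'16*, 2016.

[Juba, 2013] B. Juba. Implicit Learning of Common Sense for Reasoning. In *IJCAI'13*, 2013.

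[Kearns, 1998] M. Kearns. Efficient Noise-Tolerant Learning from Statistical Queries. *JACM*, 45(6):983–1006, 1998.

[Merrill *et al.*, 2022] W. Merrill, A. Warstadt, and T. Linzen. Entailment Semantics Can Be Extracted from an Ideal Language Model. In *CoNLL'22*, 2022.

[Merrill *et al.*, 2024] W. Merrill, Z. Wu, N. Naka, Y. Kim, and T. Linzen. Can You Learn Semantics Through Next-Word Prediction? The Case of Entailment. arXiv:2402.13956, 2024.

[Miao and Tchetgen Tchetgen, 2016] W. Miao and E. J. Tchetgen Tchetgen. On Varieties of Doubly Robust Estimators under Missingness Not at Random with a Shadow Variable. *Biometrika*, 103(2):475–482, 2016.

[Michael, 2009] L. Michael. Reading Between the Lines. In *IJCAI'09*, 2009.

[Powers and Størmer, 1970] R. T. Powers and E. Størmer. Free States of the Canonical Anticommutation Relations. *Communications in Mathematical Physics*, 16:1–33, 1970.

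[Sankar *et al.*, 2006] A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed Analysis of the Condition Numbers and Growth Factors of Matrices. *SIAM Journal on Matrix Analysis and Applications*, 28(2):446–476, 2006.

[Singer and Coifman, 2008] A. Singer and R. R. Coifman. Non-Linear Independent Component Analysis with Diffusion Maps. *Applied and Computational Harmonic Analysis*, 25(2):226–239, 2008.

[Sorower *et al.*, 2011] M. S. Sorower, T. G. Dietterich, J. R. Doppa, W. Orr, P. Tadepalli, and X. Fern. Inverting Grice's Maxims to Learn Rules from Natural Language Extractions. In *NIPS'11*, 2011.

[Yuen *et al.*, 1975] H. P. Yuen, R. S. Kennedy, and M. Lax. Optimum Testing of Multiple Hypotheses in Quantum Detection Theory. *IEEE Transactions on Information Theory*, 21(2):125–134, 1975.
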